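\documentclass[11pt]{article}
\usepackage[letterpaper,textwidth=17cm,centering,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\mathsf{d\kern-0.07em l}}
\newcommand{\dK}{\dd_{\rm K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\trans}{\mathsf{T}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{Distributional stability of estimators:\\ an exact criterion and a sharp converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimator is distributionally stable if its law is a Lipschitz function of the law of the data. For estimators of covariance matrices, precision matrices and risk measures, this property has been derived from Lipschitz continuity in the sample. We determine how far the two properties are apart. For non-randomized estimators, stability is equivalent to an averaged Lipschitz condition with the same constant. Bagging turns a stable estimator based on $N$ observations into one that is Lipschitz in the sample and uses $O(N\Lambda)$ observations, where $\Lambda$ is the stability constant times the spread of the data divided by the accuracy. The factor $\Lambda$ is optimal for all $1\le\Lambda\lesssim N$. For randomized estimators the optimal factor is $\Lambda\log(e+N/\Lambda)$. We give two applications in dimension $n$. Stable estimation of the spectrum of a Gaussian covariance or precision matrix takes order $n$ observations, although $n^{1-c}$ suffice without stability. The maximal Sharpe ratio under a known covariance matrix has a stable estimator based on order $\sqrt n$ observations, whereas Lipschitz continuity in the sample requires order $n$.
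\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\xi^1,\ldots,\xi^N$ be independent observations with distribution $P$ on a normed space $X$, and let $\widehat T_N$ be an estimator based on them. Hampel \cite{Hampel} called an estimator qualitatively robust if its law $\P^P\circ\widehat T_N^{-1}$ depends continuously on $P$, uniformly in $N$. Guo and Xu \cite{GX} introduced a quantitative version, which requires that
\begin{align}\label{eq:stable}
 \dK\big(\P^P\circ\widehat T_N^{-1},\P^Q\circ\widehat T_N^{-1}\big)\,\le\,L\,\dd_p(P,Q)\quad\mbox{for all }P,Q.
\end{align}
Here $\dK$ is the Kantorovich metric and $\dd_p$ is the Fortet-Mourier metric of order $p$. Following Chen, Xu and Z\"ahle \cite{CXZ}, we speak of \emph{distributional stability}. These authors proved (\ref{eq:stable}) with $p=2$ for the sample covariance matrix, its eigenvalues and the $\ell_1$-penalized estimator of the precision matrix. (If the mean is estimated as well, their constant depends on the first moments of $P$ and $Q$.) Estimators of risk measures are treated in \cite{WXM}.

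These results share one method of proof. One verifies the \emph{sample-wise Lipschitz condition}
\begin{align}\label{eq:lip}
 \big\|\widehat T_N(\bm x)-\widehat T_N(\tilde{\bm x})\big\|\,\le\,\frac LN\sum_{i=1}^N c_p(x^i,\tilde x^i)\quad\mbox{for all }\bm x,\tilde{\bm x}\in X^N,
\end{align}
or a close variant, where $c_p$ is the cost function behind $\dd_p$. One then applies a criterion stating that (\ref{eq:lip}) implies (\ref{eq:stable}), see \cite[Theorem 3.1]{CXZ}. Where no Lipschitz estimate is at hand, as for the Sharpe ratio, stability is left open in \cite[Section 7]{CXZ}.

The two conditions protect against different things. In (\ref{eq:stable}) the contamination is \emph{oblivious}: the distribution is changed and the data are drawn afterwards. Condition (\ref{eq:lip}) also covers \emph{adaptive} contamination, in which the data are changed after they have been seen. It is therefore natural to ask whether more can be estimated under (\ref{eq:stable}) than under (\ref{eq:lip}), and if so, how much more. The answer tells us what is lost by relying on the criterion. It is also needed for impossibility results, because (\ref{eq:stable}) only compares i.i.d.\ samples and cannot be applied directly to the couplings of mixtures from which high-dimensional lower bounds are obtained. We answer the question up to universal constants, in three steps.

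First, we characterize stability (Theorem \ref{thm:criterion}). A symmetric non-randomized estimator satisfies (\ref{eq:stable}) if and only if
\begin{align}\label{eq:average}
 \E^Q\big\|\widehat T_N(a,\xi^2,\ldots,\xi^N)-\widehat T_N(b,\xi^2,\ldots,\xi^N)\big\|\,\le\,\frac LN\,c_p(a,b)\quad\mbox{for all }a,b\mbox{ and }Q.
\end{align}

Second, we prove a converse of the criterion (Theorem \ref{thm:converse} and Corollary \ref{cor:bag}). Given a non-randomized estimator satisfying (\ref{eq:stable}), let $\widehat B_M$ be its average over all resamples of size $N$ from $M$ observations. Then $\widehat B_M$ is sample-wise Lipschitz with the same constant $L$, and
\begin{align}\label{eq:intro-bag}
 \E^P\|\widehat B_M-\theta\|\,\le\,\E^P\|\widehat T_N-\theta\|+eL\sigma_P\frac NM
\end{align}
for every $P$ and every target $\theta$, where $\sigma_P:=\E^P[c_p(\xi^1,\xi^2)]$. The dimension enters only through $\sigma_P$. If an additional error $\varepsilon$ is acceptable, the passage from (\ref{eq:stable}) to (\ref{eq:lip}) thus multiplies the sample size by a factor of order $\Lambda:=L\sigma_P/\varepsilon$. For randomized estimators whose range has diameter of order $\varepsilon$, the factor is $\Lambda\log(e+N/\Lambda)$.

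Third, we show that both factors are optimal for all $1\le\Lambda\lesssim N$ (Theorem \ref{thm:sharp}). This lower bound applies to every sample-wise Lipschitz estimator, whether obtained by bagging or not. So the gap between (\ref{eq:stable}) and (\ref{eq:lip}) ranges from a constant factor to a squaring of the sample size, and randomization widens it by exactly a logarithm.

Both extremes occur for quantities considered in \cite{CXZ}. The table shows the order of the sample size that non-randomized estimators need in the $n$-dimensional Gaussian models of Section \ref{sec:applications}, for a sufficiently large constant $L$. The first column is known \cite{KV,IS}.
\begin{center}
\begin{tabular}{l|ccc}
 & no constraint & under (\ref{eq:stable}) & under (\ref{eq:lip})\\ \hline
spectrum of $\Sigma$ or $\Sigma^{-1}$, $\ell_1$-error $n/10$ \ ($p=2$) & $O(n^{1-c})$ & $n$ & $n$\\
maximal Sharpe ratio, error $1/10$ \ ($p=1$) & $\sqrt n$ & $\sqrt n$ & $n$
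\end{tabular}
\end{center}
In the first problem, no stable estimator improves on the sample eigenvalues by more than a constant factor in sample size. In the second, the best stable estimators cannot be found through (\ref{eq:lip}).

The closest earlier work compares oblivious and adaptive contamination of a prescribed size, a question raised in \cite{BLMT}. Blanc and Valiant \cite{BV} showed that subsampling from $O(N^4\log^2|X|)$ observations removes the advantage of an adaptive adversary on a finite domain $X$, and they gave a nearly quadratic gap for contamination by deletion. A polynomial gap for Gaussian mean testing with outliers was found in \cite{CHLLN}. On infinite domains there is no general equivalence \cite{LBK}. Our hypothesis (\ref{eq:stable}) is stronger than theirs, since it concerns all pairs $P,Q$. In return we obtain a result without any dependence on the domain, and with matching upper and lower bounds. Bagging is due to Breiman \cite{Breiman}, and its effect on leave-one-out stability is analyzed in \cite{SBW}. Minimax risks under sample-wise constraints for the Hamming distance are studied in \cite{CLB}, and our lower bounds under (\ref{eq:lip}) use the same coupling principle. We are not aware of an earlier converse to the criterion for (\ref{eq:stable}).

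Section \ref{sec:notation} fixes the notation. The characterization of stability is stated in Section \ref{sec:criterion}, and the converse and its optimality in Section \ref{sec:converse}. Section \ref{sec:applications} contains the applications and Section \ref{sec:conclusion} some open questions. Two auxiliary results are collected in Appendix \ref{app:aux}, and the proofs are in Appendix \ref{app:proofs}.

\section{Basic notation}\label{sec:notation}

Let $X$ and $Y$ be separable Banach spaces, both norms being written $\|\cdot\|$, and let $p\ge1$. Unless stated otherwise, vectors carry the Euclidean norm and matrices the Frobenius norm. We write $\mathscr P_p(X)$ for the set of Borel probability measures on $X$ with finite $p$-th moment, and we set
\[
 c_p(a,b):=\max\{1,\|a\|,\|b\|\}^{p-1}\|a-b\|,\qquad \sigma_P:=\iint c_p(a,b)\,P(\diff a)P(\diff b).
\]
Let $\mathcal F_p(X)$ consist of all $\psi:X\to\R$ with $|\psi(a)-\psi(b)|\le c_p(a,b)$ for all $a,b$. The Fortet-Mourier metric on $\mathscr P_p(X)$ is $\dd_p(P,Q):=\sup_{\psi\in\mathcal F_p(X)}|\int\psi\,\diff(P-Q)|$. It satisfies $\dd_1\le\dd_p$. The metric of order $1$ on $\mathscr P_1(Y)$ is denoted by $\dK$. The empirical measure of a finite sample $\bm x$ is $\widehat P_{\bm x}$. Under $\P^Q$, the observations $\xi^1,\xi^2,\ldots$ are i.i.d.\ according to $Q$.

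An \emph{estimator} is a measurable map $\widehat T_N:X^N\to Y$, as in \cite{CXZ}. A \emph{randomized estimator} may also depend on an independent random variable. In both cases $\Law_Q$ denotes the law of $\widehat T_N$ under $\P^Q$, and we always assume that $\Law_Q\in\mathscr P_1(Y)$ for all $Q\in\mathscr P_p(X)$. We call $\widehat T_N$ \emph{$L$-stable} if (\ref{eq:stable}) holds for all $P,Q\in\mathscr P_p(X)$, and \emph{sample-wise $L$-Lipschitz} if (\ref{eq:lip}) holds.

For $\bm x\in X^N$, let $\nu_{\bm x}$ be the law of $\widehat T_N$ evaluated at a uniformly random permutation of $\bm x$. Then $\Law_Q=\int\nu_{\bm x}\,Q^{\otimes N}(\diff\bm x)$. For a symmetric estimator, $\nu_{\bm x}$ is the Dirac measure at $\widehat T_N(\bm x)$.

The letters $c,C$ denote positive universal constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

\section{An exact criterion for distributional stability}\label{sec:criterion}

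Condition (\ref{eq:lip}) bounds the effect of moving one observation, whatever the other observations are. Our first theorem says that stability amounts to the same bound on average over the other observations.

\begin{theorem}\label{thm:criterion}
An estimator $\widehat T_N$ is $L$-stable if and only if
\begin{align}\label{eq:criterion}
 \int\dK\big(\nu_{(a,\bm x)},\nu_{(b,\bm x)}\big)\,Q^{\otimes(N-1)}(\diff\bm x)\,\le\,\frac LN\,c_p(a,b)\quad\mbox{for all }a,b\in X,\ Q\in\mathscr P_p(X).
\end{align}
In this case the map $\bm x\mapsto\nu_{\bm x}$ is continuous on $X^N$. For a symmetric estimator, (\ref{eq:criterion}) is the same as (\ref{eq:average}).
\end{theorem}

The main point is necessity. By differentiating (\ref{eq:stable}) one only obtains (\ref{eq:criterion}) with the integral inside the metric. The absence of randomization allows us to move it outside, and the results of the next section imply that this is false for randomized estimators. Condition (\ref{eq:average}) is a metric analogue of hypothesis stability in learning theory \cite{BE}, required under every distribution.

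If $\bm\xi^{i\leftarrow a}$ denotes the sample with its $i$-th entry replaced by $a$, then using the same permutation on both sides shows that (\ref{eq:criterion}) follows from
\begin{align}\label{eq:sufficient}
 \sum_{i=1}^N\E^Q\big\|\widehat T_N(\bm\xi^{i\leftarrow a})-\widehat T_N(\bm\xi^{i\leftarrow b})\big\|\,\le\,L\,c_p(a,b)\quad\mbox{for all }a,b,Q.
\end{align}

\begin{remark}\label{rem:unstable}
The continuity statement rules out several estimators discussed in \cite{CXZ}, however they are defined on degenerate samples. The empirical Sharpe ratio is scale invariant and not constant, so it has no limit at the zero sample. The inverse of the sample covariance matrix $\widehat\Sigma_N$, and the $\ell_1$-penalized estimator with unpenalized diagonal, are unbounded near the zero sample. Indeed, for both of these matrices $S$ the first order condition gives $(S^{-1})_{i,i}=(\widehat\Sigma_N)_{i,i}$, and $S_{i,i}\ge1/(S^{-1})_{i,i}$.
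\end{remark}

\section{From distributional stability to Lipschitz continuity in the sample}\label{sec:converse}

\subsection{A converse of the Lipschitz criterion}

Let $\bm\xi=(\xi^1,\ldots,\xi^M)$, draw $N$ of its entries with replacement and apply $\widehat T_N$ to them. Under $\P^P$, the result has the law $\E^P[\Law_{\widehat P_{\bm\xi}}]$. Its distance from the law of the original estimator is
\[
 \Delta_M(P):=\dK\big(\E^P[\Law_{\widehat P_{\bm\xi}}],\,\Law_P\big),
\]
the bias of the $N$ out of $M$ bootstrap \cite{BGZ}. Two bounds are immediate. Stability gives $\Delta_M(P)\le L\,\E^P[\dd_p(\widehat P_{\bm\xi},P)]$, which in general is useful only if $M$ is exponential in the dimension. If the range of $\widehat T_N$ has diameter $D$, the birthday argument of \cite{DF} gives
\begin{align}\label{eq:birthday}
 \Delta_M(P)\,\le\,\frac{DN^2}{2M},
\end{align}
because a resample without repeated indices is i.i.d.\ according to $P$. The next theorem shows that stability replaces the quadratic dependence on $N$ by a linear one.

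\begin{theorem}\label{thm:converse}
Let $P\in\mathscr P_p(X)$ and $M,N\in\mathbb N$.
\begin{itemize}
\item[{\rm(a)}] If $\widehat T_N$ is an $L$-stable estimator, then
\[
 \Delta_M(P)\,\le\,eL\sigma_P\,\frac NM.
\]
\item[{\rm(b)}] If $\widehat T_N$ is an $L$-stable randomized estimator whose range has diameter at most $D$, then
\[
 \Delta_M(P)\,\le\,e^3L\sigma_P\,\frac NM\,\log\Big(e+\frac{ND}{L\sigma_P}\Big),
\]
where the right-hand side is read as $0$ if $L\sigma_P=0$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:bag}
Let $\widehat T_N$ be $L$-stable and possibly randomized. Then $\widehat B_M(\bm x):=\int y\,\Law_{\widehat P_{\bm x}}(\diff y)$, $\bm x\in X^M$, defines a sample-wise $L$-Lipschitz estimator, and
\[
 \E^P\|\widehat B_M-\theta\|\,\le\,\E^P\|\widehat T_N-\theta\|+\Delta_M(P)\quad\mbox{for all }P\in\mathscr P_p(X),\ \theta\in Y.
\]
\end{corollary}

The inequality holds for each $P$ separately. So $\widehat T_N$ only has to be accurate on the model of interest, and nothing is assumed about its accuracy under discrete distributions. If the sample is changed by any mechanism at an expected average cost $\eta$, the risk of $\widehat B_M$ grows by at most $L\eta$.

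\subsection{Optimality of the sample size}

Together with Theorem \ref{thm:converse}, the following theorem is our main result.

\begin{theorem}\label{thm:sharp}
There are universal constants $C_0,C_1\ge1$ with the following property. Let $1\le\Lambda\le N/C_0$, and let either $\ell:=1$ or $\ell:=\frac18\log(N/\Lambda)$. Then there exist $n\in\mathbb N$, a set $\mathscr M$ of distributions on the unit ball of $\R^n$ and a parameter $\theta:\mathscr M\to\{-1,1\}$ such that, for every $p\ge1$, the following statements hold.
\begin{itemize}
\item[{\rm(a)}] There is a $C_1\Lambda$-stable randomized estimator $\widehat T_N$ on $(\R^n)^N$ with values in $[-1,1]$ and
\[
 \sup_{P\in\mathscr M}\E^P|\widehat T_N-\theta(P)|\le1/10.
\]
If $\ell=1$, it can be chosen non-randomized.
\item[{\rm(b)}] If $\gamma\ge1$ and $M\le N\Lambda\ell/\gamma^2$, then every sample-wise $\gamma\Lambda$-Lipschitz estimator $\widehat B_M$ satisfies
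\[
 \sup_{P\in\mathscr M}\E^P|\widehat B_M-\theta(P)|\ge1/2.
\]
\end{itemize}
\end{theorem}

Here $\sigma_P\le2$ and $D=2$. In both cases, Corollary \ref{cor:bag} gives a sample-wise $C_1\Lambda$-Lipschitz estimator with risk at most $1/5$ as soon as $M\ge CN\Lambda\ell$. The worst-case sample size for the passage from (\ref{eq:stable}) to (\ref{eq:lip}) is therefore
\[
 M\asymp N\Lambda\quad\mbox{for estimators},\qquad M\asymp N\Lambda\log(N/\Lambda)\quad\mbox{for randomized estimators}.
\]
This remains true if the Lipschitz constant may grow by any fixed factor. For $\Lambda\asymp N$ both expressions are of order $N^2$, and by (\ref{eq:birthday}) the gap cannot be larger when range and accuracy are fixed. On the unit ball, the more general condition of \cite[Theorem 3.1]{CXZ} with constants $\kappa_1,\kappa_2$ implies (\ref{eq:lip}) with $L=\kappa_1+2\kappa_2$. The proof of (b) uses (\ref{eq:lip}) only there, so it covers that condition too.

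The idea of the construction is as follows. Each observation contains a random label $j$ and a long sign vector $z$ that is common to the whole sample, and the parameter is the sign $z_j$. An adversary who has seen the labels can reverse this sign by changing few coordinates of $z$. Lower bounds in which the contamination encodes the observed sample also appear in \cite{BV,LBK}. An oblivious adversary can do the same only if the distribution of the labels is concentrated. A stable estimator detects this from the repeated labels and then switches itself off.

\section{Applications}\label{sec:applications}

\subsection{Eigenvalues of the covariance matrix and of the precision matrix}

Let $n$ be even, $X=\R^n$ and $p=2$, and let $Y=\R^n$ carry the $\ell_1$-norm. Let $\mathscr G_n$ be the set of all normal distributions ${\rm N}_{\bm0,\Sigma}$ for which the eigenvalues of $\Sigma$ lie in $[1/2,3/2]$. The parameter $\theta(P)$ is either the ordered vector of eigenvalues of $\Sigma$ or that of $\Sigma^{-1}$.

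\begin{theorem}\label{thm:eigen}
For either choice of the parameter, the following statements hold.
\begin{itemize}
\item[{\rm(a)}] The sample eigenvalues yield a sample-wise $8$-Lipschitz estimator with risk at most $12n\sqrt{n/N}$ on $\mathscr G_n$.
\item[{\rm(b)}] If $L\ge1$ and $\widehat T_N$ is an $L$-stable estimator with $\sup_{P\in\mathscr G_n}\E^P\|\widehat T_N-\theta(P)\|_1\le n/10$, then $N\ge cn/L^3$.
\end{itemize}
\end{theorem}

By \cite[Theorem 2]{KV}, for every $\delta>0$ there is $c_\delta>0$ such that, for large $n$, an expected $\ell_1$-error $\delta n$ is attainable on $\mathscr G_n$ with $O(n^{1-c_\delta})$ observations. Stability thus has a polynomial price in this problem.

\subsection{Portfolio optimization: the maximal Sharpe ratio}

Suppose that the excess returns of $n$ assets are normally distributed with mean $\mu$ and a known covariance matrix, which we normalize to the identity $I$. When short sales are allowed, the largest Sharpe ratio of a portfolio is $\sup_{w\ne\bm0}w^\trans\mu/\|w\|=\|\mu\|$. We take $p=1$ and consider the maximal risk
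\[
 r(\widehat T_N):=\sup_{\|\mu\|\le\sqrt n}\E^{{\rm N}_{\mu,I}}\big|\widehat T_N-\|\mu\|\big|.
\]
The norm of the sample mean is sample-wise $1$-Lipschitz and has risk at most $\sqrt{n/N}$.

To improve on it, set $R:=2\sqrt n+\sqrt N$ and project all observations onto the ball of radius $R$ around $\bm0$. Let $G$ be the Gram matrix of the projected observations with its diagonal set to zero, and define
\begin{align}\label{eq:sharpe}
 \widehat T_N^\circ:=\frac1N\Big(\Big|\sum_{i,j}G_{i,j}\Big|+\|G\|+R^2\Big)^{1/2}.
\end{align}
The first term is the classical statistic for tests on a high-dimensional mean \cite{BS}. The other two terms keep the square root away from zero when the first term is sensitive to a single observation.

\begin{theorem}\label{thm:sharpe}
For all $n,N\in\mathbb N$ and $L\ge1$, the following statements hold.
\begin{itemize}
\item[{\rm(a)}] The estimator $\widehat T_N^\circ$ is $130$-stable, and $r(\widehat T_N^\circ)\le C\big(n^{1/4}/\sqrt N+\sqrt n/N\big)$.
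\item[{\rm(b)}] Every sample-wise $L$-Lipschitz estimator satisfies $r(\widehat T_N)\ge\sqrt{n/N}\,\big/\,(2\pi(2+L))$.
\item[{\rm(c)}] Every $L$-stable estimator satisfies $r(\widehat T_N)\ge c(L)\big(n^{1/4}/\sqrt N+\sqrt n/N\big)$, where $c(L)>0$ depends only on $L$.
\end{itemize}
\end{theorem}

Parts (a) and (c) determine the minimax rate under distributional stability. Note that the stability in (a) holds on all of $\mathscr P_1(\R^n)$. Normality is used only for the risk.

\section{Concluding remarks}\label{sec:conclusion}

For a non-randomized estimator, distributional stability is Lipschitz continuity on average. When the desired accuracy is comparable to $L\sigma_P$, it is equivalent to the sample-wise Lipschitz condition up to a constant factor in sample size. At finer accuracies it is a weaker requirement, and we have determined by how much.

Three questions remain. The examples in Theorem \ref{thm:sharp} have dimension of order $N\Lambda\ell$, and we do not know the size of the gap in a fixed dimension. Theorem \ref{thm:sharpe} assumes a known covariance matrix, and an extension to an unknown sparse precision matrix would be of interest. Finally, Remark \ref{rem:unstable} concerns stability on all of $\mathscr P_p(X)$. It does not exclude stability on classes of distributions that stay away from degenerate ones.

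\appendix

\section{Auxiliary results}\label{app:aux}

We call a measurable function $\varphi:X^k\to\R$ \emph{admissible} if it is symmetric and $Q^{\otimes k}$-integrable for all $Q\in\mathscr P_p(X)$. It is then integrable with respect to every product $Q_1\otimes\cdots\otimes Q_k$ of measures in $\mathscr P_p(X)$, since such a product is dominated by $(Q_1+\cdots+Q_k)^{\otimes k}$. In particular, $Q\mapsto\int\varphi\,\diff Q^{\otimes k}$ is a polynomial along every line segment in $\mathscr P_p(X)$.

\subsection{Lipschitz continuity and influence functions}

\begin{lemma}\label{lem:influence}
Let $\varphi:X^N\to\R$ be admissible, and set
\[
 F(Q):=\int\varphi\,\diff Q^{\otimes N},\qquad\psi_Q(a):=N\int\varphi(a,\cdot)\,\diff Q^{\otimes(N-1)}.
\]
Then $F$ is $L$-Lipschitz for $\dd_p$ if and only if $|\psi_Q(a)-\psi_Q(b)|\le Lc_p(a,b)$ for all $a,b,Q$.
\end{lemma}

\begin{proof}
The difference $\psi_Q(a)-\psi_Q(b)$ is the derivative at $u=0$ of $F((1-u)Q+u\delta_a)-F((1-u)Q+u\delta_b)$, and the two arguments are at distance at most $uc_p(a,b)$. This gives necessity. Sufficiency follows from $F(Q)-F(P)=\int_0^1\int\psi_{(1-u)P+uQ}\,\diff(Q-P)\,\diff u$.
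\end{proof}

\subsection{Two inequalities of Markov type}

Part (b) of the next lemma uses the three lines theorem in a way that is familiar from lower bounds for estimating the unseen, see \cite{PW}.

\begin{lemma}\label{lem:markov}
Let $k\ge1$, let $g:X^k\to\R$ be admissible, let $Q,R,R'\in\mathscr P_p(X)$ and $A,B>0$. Set $I:=\int g\,\diff\big((R-R')\otimes Q^{\otimes(k-1)}\big)$.
\begin{itemize}
\item[{\rm(a)}] If $\int|g|\,\diff S^{\otimes k}\le B$ for all $S\in\mathscr P_p(X)$, then $|I|\le2eB$.
\item[{\rm(b)}] If $|g|\le A$ and $|\int g\,\diff S^{\otimes k}|\le B$ for all $S\in\mathscr P_p(X)$, then $|I|\le2e^3B\log(e+A/B)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $S:=(1-1/k)Q+R/k$, expand $S^{\otimes k}$ and keep the $k$ terms with exactly one factor $R$. Their total weight is $(1-1/k)^{k-1}\ge1/e$. Hence $\int|g|\,\diff(R\otimes Q^{\otimes(k-1)})\le eB$, and the same holds for $R'$.

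(b) The polynomial $h(u):=\int g\,\diff((1-u)Q+uR)^{\otimes k}$ has the form $\sum_ih_i\binom kiu^i(1-u)^{k-i}$ with $|h_i|\le A$. The entire function $H(\zeta):=h(\sin^2\zeta)$ is bounded by $B$ on the real line. With $y:=\operatorname{Im}\zeta$ it also satisfies
\[
 |H(\zeta)|\le A\big(|\sin\zeta|^2+|\cos\zeta|^2\big)^k=A\cosh(2y)^k\le Ae^{2ky^2}.
\]
Put $\ell:=\log(e+A/B)\ge1$. On the strip $|y|\le\sqrt{\ell/k}$ we have $|H|\le Be^{3\ell}$. The three lines theorem, applied to each half of the strip, gives $|H(\zeta)|\le B\exp(3\sqrt{k\ell}\,|y|)$ there. So $|H|\le e^3B$ on the circle $|\zeta|=(k\ell)^{-1/2}$. The coefficient of $\zeta^2$ in $H$ is $h'(0)$, and Cauchy's estimate gives $|h'(0)|\le e^3Bk\ell$. Since $h'(0)=k\int g\,\diff((R-Q)\otimes Q^{\otimes(k-1)})$, the claim follows by applying this bound to $R$ and to $R'$.
\end{proof}

\section{Proofs}\label{app:proofs}

For $f\in\mathcal F_1(Y)$ we set $\varphi_f(\bm x):=\int f\,\diff\nu_{\bm x}$ and $F_f(Q):=\int\varphi_f\,\diff Q^{\otimes N}=\int f\,\diff\Law_Q$. The function $\varphi_f$ is admissible, and $\widehat T_N$ is $L$-stable if and only if every $F_f$ is $L$-Lipschitz for $\dd_p$.

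\subsection{Proof of Theorem \ref{thm:criterion}}

We have $|\varphi_f(a,\bm x)-\varphi_f(b,\bm x)|\le\dK(\nu_{(a,\bm x)},\nu_{(b,\bm x)})$. So (\ref{eq:criterion}) implies stability by Lemma \ref{lem:influence}. From now on, let $\widehat T_N$ be $L$-stable.

\emph{Step 1}. We first prove continuity. By symmetry and inclusion-exclusion, we have the polarization identity
\[
 N!\,\varphi_f(\bm x)=\sum_{\emptyset\ne J\subseteq\{1,\ldots,N\}}(-1)^{N-|J|}|J|^N\,F_f\Big(\frac1{|J|}\sum_{i\in J}\delta_{x^i}\Big).
\]
Taking differences and then the supremum over $f$ gives $\dK(\nu_{\bm x},\nu_{\tilde{\bm x}})\le\frac{(2N)^N}{N!}L\sum_ic_p(x^i,\tilde x^i)$.

\emph{Step 2}. Let $Q$ have finite support, and fix $a,b\in X$ and $u\in(0,1)$. For $t\in[0,1]$ set $a_t:=a+t(b-a)$ and $Q_t:=(1-u)Q+u\delta_{a_t}$. By convexity of the norm,
\begin{align}\label{eq:path}
 \dd_p(Q_s,Q_t)\le u\,c_p(a_s,a_t)\le u|s-t|\,c_p(a,b).
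\end{align}
Expanding $Q_t^{\otimes N}$ gives a finite sum $\Law_{Q_t}=\sum_\iota w_\iota\nu_\iota(t)$. Here $\iota$ records, for each observation, whether it is the moving point $a_t$ or which atom of $Q$ it is. The weights $w_\iota$ do not depend on $t$, and each $\nu_\iota(\cdot)$ is continuous by Step 1. So
\[
 \varrho(s,t):=\sum_\iota w_\iota\,\dK\big(\nu_\iota(s),\nu_\iota(t)\big)
\]
is a continuous pseudometric on $[0,1]$.

Fix $t$. Since the estimator is not randomized, each $\nu_\iota(s)$ is uniform on $N!$ points, counted with multiplicity. In particular, the union $E$ of the supports of the measures $\nu_\iota(t)$ is finite. Let $f:=\operatorname{dist}(\cdot,E)\in\mathcal F_1(Y)$. By the Kantorovich-Rubinstein and Birkhoff theorems, $\dK(\nu_\iota(s),\nu_\iota(t))$ is the average distance in an optimal matching of the two lists of $N!$ points. If $s$ is close enough to $t$, every matched distance is less than half the minimal distance between distinct points of $E$. Each point of $\nu_\iota(s)$ is then matched to its nearest point in $E$, so that $\dK(\nu_\iota(s),\nu_\iota(t))=\int f\,\diff\nu_\iota(s)$. As $f$ vanishes on $E$, stability and (\ref{eq:path}) give
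\[
 \varrho(s,t)=F_f(Q_s)-F_f(Q_t)\le Lu|s-t|\,c_p(a,b)\quad\mbox{for all $s$ in a neighborhood of $t$}.
\]
The set $\{t:\varrho(0,t)\le Lut\,c_p(a,b)\}$ is closed and contains $0$. By the last display and the triangle inequality, its maximum cannot be smaller than $1$. Thus $\varrho(0,1)\le Lu\,c_p(a,b)$.

\emph{Step 3}. In $\varrho(0,1)$ we keep only those $\iota$ in which the moving point occurs exactly once. This yields
\[
 Nu(1-u)^{N-1}\int\dK\big(\nu_{(a,\bm x)},\nu_{(b,\bm x)}\big)\,Q^{\otimes(N-1)}(\diff\bm x)\le Lu\,c_p(a,b).
\]
Dividing by $u$ and letting $u\downarrow0$ proves (\ref{eq:criterion}) for finitely supported $Q$. A general $Q$ is a weak limit of finitely supported measures. The integrand is nonnegative and continuous by Step 1, so (\ref{eq:criterion}) passes to the limit. \qed

\subsection{Proofs of Theorem \ref{thm:converse} and Corollary \ref{cor:bag}}

If $N=1$ or $L\sigma_P=0$, then $\Delta_M(P)=0$. So let $N\ge2$ and $L\sigma_P>0$. Fix $f\in\mathcal F_1(Y)$, and write $\varphi$ and $F$ for $\varphi_f$ and $F_f$. We have to bound $|\E^PF(\widehat P_{\bm\xi})-F(P)|$. For $a\in X$, set $\bar c(a):=\int c_p(a,b)\,P(\diff b)>0$ and define an admissible function on $X^{N-1}$ by
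\[
 g_a(\bm x):=N\int\big(\varphi(a,\bm x)-\varphi(b,\bm x)\big)\,P(\diff b).
\]
In case (a), Theorem \ref{thm:criterion} gives $\int|g_a|\,\diff S^{\otimes(N-1)}\le L\bar c(a)$ for all $S\in\mathscr P_p(X)$. In case (b), we have $|g_a|\le ND$, and Lemma \ref{lem:influence} gives $|\int g_a\,\diff S^{\otimes(N-1)}|\le L\bar c(a)$. Lemma \ref{lem:markov} therefore shows that
\begin{align}\label{eq:second}
 \Big|\int g_a\,\diff\big((\delta_a-P)\otimes Q^{\otimes(N-2)}\big)\Big|\le2\,\omega\big(L\bar c(a)\big)\quad\mbox{for all }a,Q,
\end{align}
where $\omega(B):=eB$ in case (a) and $\omega(B):=e^3B\log(e+ND/B)$ in case (b). In both cases $\omega$ is concave.

We now pass from $P$ to $\widehat P_{\bm\xi}$ one observation at a time, as in Lindeberg's method. For $j=1,\ldots,M$ and $u\in[0,1]$ consider the probability measure
\[
 Q_{j,u}:=\frac1M\Big(\sum_{i<j}\delta_{\xi^i}+u\,\delta_{\xi^j}+(M-j+1-u)P\Big)
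\]
and set $h_j(u):=F(Q_{j,u})$. Then $F(\widehat P_{\bm\xi})-F(P)=\sum_j(h_j(1)-h_j(0))$ and, with $\psi$ as in Lemma \ref{lem:influence},
\[
 h_j'(0)=\frac1M\int\psi_{Q_{j,0}}\,\diff(\delta_{\xi^j}-P),\qquad
 h_j''(u)=\frac{N-1}{M^2}\int g_{\xi^j}\,\diff\big((\delta_{\xi^j}-P)\otimes Q_{j,u}^{\otimes(N-2)}\big).
\]
The variable $h_j'(0)$ is bounded in absolute value by $L\bar c(\xi^j)/M$. It has mean zero, because $\xi^j$ is independent of $Q_{j,0}$. Taylor's formula, (\ref{eq:second}) and Jensen's inequality give
\[
 \big|\E^PF(\widehat P_{\bm\xi})-F(P)\big|\le\frac N{M^2}\sum_{j=1}^M\E^P\big[\omega(L\bar c(\xi^j))\big]\le\frac NM\,\omega(L\sigma_P).
\]
This proves the theorem.

For the corollary, note that by the Hahn-Banach theorem the distance between the means of two measures is at most their Kantorovich distance. Hence
\[
 \|\widehat B_M(\bm x)-\widehat B_M(\tilde{\bm x})\|\le L\,\dd_p(\widehat P_{\bm x},\widehat P_{\tilde{\bm x}})\le\frac LM\sum_{i=1}^Mc_p(x^i,\tilde x^i).
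\]
For $f:=\|\cdot-\,\theta\|$ we have $\|\widehat B_M(\bm\xi)-\theta\|\le F_f(\widehat P_{\bm\xi})$, and the mean of the right-hand side is at most $F_f(P)+\Delta_M(P)$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

We take $C_0\ge e^8$, so that $1\le\ell\le\frac18\log(N/\Lambda)$ in both cases. The constant $C_0$ will be enlarged below, and the constants $C$ do not depend on it. Since $\dd_1\le\dd_p$, and $c_p=c_1$ on the unit ball, we may assume that $p=1$.

Set $m:=\lceil N\Lambda\ell\rceil$, $\kappa:=\Lambda\sqrt{2m}$ and $n:=4m$. Let $\mathcal Z$ be the set of all $z\in\{-1,1\}^{2m}$ with exactly $m$ positive entries. For $z\in\mathcal Z$ and the $j$-th unit vector $e_j$ of $\R^{2m}$, let
\[
 x_{j,z}:=\tfrac12(e_j,\,z/\kappa)\in\R^{2m}\times\R^{2m}.
\]
These points lie in the unit ball. For $\theta\in\{-1,1\}$, let $P_{z,\theta}$ be uniform on the $m$ points $x_{j,z}$ with $z_j=\theta$. The model $\mathscr M$ consists of all $P_{z,\theta}$, and the parameter of $P_{z,\theta}$ is $\theta$.

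\emph{Step 1: proof of (b)}. Note that $M\le m/\gamma^2\le m$. Draw $z$ uniformly from $\mathcal Z$, and then $j_1,\ldots,j_M$ independently and uniformly from $\{j:z_j=1\}$. Let $J:=\{j_1,\ldots,j_M\}$. Obtain $z'$ from $z$ by reversing the signs on $J$ and on a uniformly chosen subset of $\{j:z_j=-1\}$ of size $|J|$. Given $j_1,\ldots,j_M$, the law of $z'$ is invariant under permutations of the coordinates outside $J$. It is therefore uniform on the vectors in $\mathcal Z$ that equal $-1$ on $J$, and so is the law of $-z$. Consequently, $\bm x:=(x_{j_i,z})_{i\le M}$ is distributed as a mixture of the measures $P_{z,1}^{\otimes M}$, and $\bm x':=(x_{j_i,z'})_{i\le M}$ as a mixture of the measures $P_{z,-1}^{\otimes M}$. Moreover,
\[
 \|x_{j_i,z}-x_{j_i,z'}\|=\frac{\|z-z'\|}{2\kappa}\le\frac1\Lambda\sqrt{\frac Mm}\le\frac1{\gamma\Lambda}.
\]
Thus $|\widehat B_M(\bm x)-\widehat B_M(\bm x')|\le1$, and hence $\E|\widehat B_M(\bm x)-1|+\E|\widehat B_M(\bm x')+1|\ge1$. This proves (b).

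\emph{Step 2: two coefficient sequences}. The logarithm is gained by oscillating coefficients of exponential size, an idea from the estimation of properties of discrete distributions \cite{VV,OSW,PW}. The Laguerre polynomials $\mathsf L_i$ satisfy
\[
 |\mathsf L_i(t)|\le e^{t/2},\qquad e^{-s}\sum_{i\ge0}\mathsf L_i(t)\frac{s^i}{i!}=\mathsf J_0(2\sqrt{st})=\frac1\pi\int_0^\pi\cos(2\sqrt{st}\cos\phi)\,\diff\phi
\]
for $s,t\ge0$, where $\mathsf J_0$ is the Bessel function; see \cite[(7.21.3) and (5.1.16)]{Szego}. Define
\[
 \alpha(i):=1-\mathsf L_i(\ell),\qquad\beta(i):=3-4\mathsf L_i(\ell)+\mathsf L_i(4\ell),\qquad K:=8e^{2\ell}.
\]
Then $|\alpha|,|\beta|\le K$ and $\alpha(0)=\beta(0)=\beta(1)=0$. If $U$ is Poisson with mean $s$, then $\E\alpha(U)=\bar\alpha(\ell s)$ and $\E\beta(U)=\bar\beta(\ell s)$, where
\[
 \bar\alpha(y):=\frac1\pi\int_0^\pi\big(1-\cos(2\sqrt y\cos\phi)\big)\diff\phi,\qquad\bar\beta(y):=\frac2\pi\int_0^\pi\big(1-\cos(2\sqrt y\cos\phi)\big)^2\diff\phi.
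\]
These functions have bounded derivatives and are positive for $y>0$. They vanish at $0$ to first and second order, respectively, and they tend to $1$ and $3$ at infinity. Hence
\begin{align}\label{eq:ab}
 \bar\alpha(y)\asymp\min\{y,1\},\qquad\bar\beta(y)\asymp\min\{y,1\}^2,\qquad|\bar\alpha'|,|\bar\beta'|\le C.
\end{align}
Set $y_0:=N\ell/(4m)\asymp1/\Lambda$, $a_0:=m\bar\alpha(y_0)$, $b_0:=m\bar\beta(y_0)$, $h:=K/\min\{a_0,b_0\}$ and $\eta:=Kh$. Since $K^2\le64(N/\Lambda)^{1/2}$, we obtain
\begin{align}\label{eq:scales}
 a_0\asymp N\ell,\qquad b_0\asymp\frac{N\ell}\Lambda,\qquad\frac{b_0}{a_0^2}\asymp\frac1m,\qquad h\le\frac{CK\Lambda}N,\qquad\eta\le C\Big(\frac\Lambda N\Big)^{1/2}.
\end{align}
We choose $C_0$ so large that $h\le\eta\le1$.

\emph{Step 3: the estimator}. Let $x=(v,w)\in\R^{2m}\times\R^{2m}$. Its \emph{key} $z(x)$ is the projection of $2\kappa w$ onto $[-1,1]^{2m}$. Its random \emph{label} equals $j\in\{1,\ldots,2m\}$ with probability $\pi_j(x):=(1-4\|v-e_j/2\|)_+$, and equals $0$ otherwise. At most one $\pi_j(x)$ is nonzero, so
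\begin{align}\label{eq:decode}
 \|z(x)-z(x')\|\le2\kappa\|x-x'\|,\qquad\sum_j|\pi_j(x)-\pi_j(x')|\le8\|x-x'\|.
\end{align}
Fix a smooth function $\chi:\R^2\to[-1,1]$ with bounded first and second derivatives such that $\chi(\pm1,1)=\pm1$ and $\chi(\cdot,t)=0$ for $t\ge2$. We denote its partial derivatives by $\chi_1$ and $\chi_2$.

Consider for the moment an infinite sequence of observations. Draw an independent Poisson variable $N'$ with mean $N/4$, label $x^2,\ldots,x^{N'+1}$ independently, and let $U_j$ count the labels equal to $j$. With $z:=z(x^1)$, set
\[
 A:=\frac1{a_0}\sum_{j=1}^{2m}z_j\alpha(U_j),\qquad B:=\frac1{b_0}\sum_{j=1}^{2m}\beta(U_j),\qquad W:=\chi(A,B).
\]
Let $\varphi(\bm x)$ be the expectation of $W\mathbf 1_{\{N'<N\}}$ over $N'$ and the labels. It depends only on $x^1,\ldots,x^N$. If $\ell=1$, we take $\widehat T_N:=\varphi$. Otherwise, $\widehat T_N$ is a random sign with conditional mean $\varphi(\bm x)$.

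Under $\P^Q$, the counts $U_j$ are independent of each other and of the key. They are Poisson with means $s_j:=Nq_j/4$, where $q_j=q_j(Q):=\int\pi_j\,\diff Q$. Put $t_j:=\min\{\ell s_j,1\}$. Then $\P(U_j\ge1)\le t_j$ and $\P(U_j\ge2)\le t_j^2$. By (\ref{eq:ab}),
\begin{align}\label{eq:varB}
 \E B\asymp\frac1{b_0}\sum_jt_j^2,\qquad\Var B\le\frac{K^2}{b_0^2}\sum_jt_j^2\le C\eta\,\E B.
\end{align}
Let $\rho:=\P(B\le4)$. If $\E B\ge8$, Chebyshev's inequality gives $\rho\le C/\E B$. So $\rho^2\,\E B\le C$ in all cases, and (\ref{eq:scales}) yields
\begin{align}\label{eq:gate}
 \sum_j\Big(\frac{\rho\,t_j}{a_0}\Big)^2\le\frac Cm\quad\mbox{for every }Q.
\end{align}

\emph{Step 4: accuracy}. Under $P_{z,\theta}$ the key equals $z$, and $\ell s_j$ equals $y_0$ if $z_j=\theta$ and $0$ otherwise. So $\E A=\theta$ and $\E B=1$. Further, $\Var A\le K^2N/a_0^2\le C(\Lambda/N)^{1/2}$, and $\Var B\le C\eta$ by (\ref{eq:varB}). The Chernoff bound gives $\P(N'\ge N)\le e^{-N/2}$. For both versions of the estimator, the risk is
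\[
 1-\theta\,\E\varphi\le\E|W-\theta|+e^{-N/2}\le C(\Lambda/N)^{1/4}.
\]
This is at most $1/10$ if $C_0$ is large enough.

\emph{Step 5: stability of the randomized estimator}. Let $H(z,q)$ be the mean of $W$ for a fixed key $z\in[-1,1]^{2m}$ and label probabilities $q$. Let $A_j,B_j$ be the sums $A,B$ without their $j$-th terms. They are independent of $U_j$ and differ from $A,B$ by at most $h$. By Taylor's formula,
\[
 W=\chi(A_j,B_j)+\chi_1(A_j,B_j)\frac{z_j\alpha(U_j)}{a_0}+\chi_2(A_j,B_j)\frac{\beta(U_j)}{b_0}+R_j,\qquad|R_j|\le Ch^2.
\]
We take expectations and differentiate in $s_j$. For the remainder we use that $\frac{\diff}{\diff s}\E f(U)=\E[f(U+1)-f(U)]$ for bounded $f$ and a Poisson variable $U$ with mean $s$. By (\ref{eq:ab}) and (\ref{eq:scales}),
\begin{align}\label{eq:dq}
 \Big|\frac{\partial H}{\partial q_j}\Big|\le CN\Big(\frac\ell{a_0}+\frac\ell{b_0}+h^2\Big)\le C\Lambda.
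\end{align}

Next, $\partial H/\partial z_j=\E[\chi_1(A,B)\alpha(U_j)]/a_0$. Both $\chi_1(A,B)$ and $\chi_1(A_j,B_j)$ vanish outside the event $\{B_j\le3\}$, which is independent of $U_j$ and has probability at most $\rho$. On this event they differ by at most $Ch$. Therefore
\begin{align}\label{eq:dz}
 \Big|\frac{\partial H}{\partial z_j}\Big|\le\frac{C\rho}{a_0}\big(|\E\alpha(U_j)|+h\,\E|\alpha(U_j)|\big)\le\frac{C\rho}{a_0}(t_j+hKt_j)\le\frac{C\rho\,t_j}{a_0}.
\end{align}
From (\ref{eq:gate}), (\ref{eq:dq}) and (\ref{eq:dz}) we get
\begin{align}\label{eq:Hlip}
 |H(z,q)-H(z',q')|\le\frac C{\sqrt m}\|z-z'\|+C\Lambda\|q-q'\|_1.
\end{align}

The function $H_1(z,q):=\E[W\mathbf 1_{\{N'\ge N\}}]$ satisfies (\ref{eq:Hlip}) as well. Indeed, coupling the labels given $N'$ shows that its Lipschitz constant in $q$ is at most $2\E[N'\mathbf 1_{\{N'\ge N\}}]\le C$. Its Lipschitz constant in $z$ is at most $Ch\sqrt m\,e^{-N/2}\le C/\sqrt m$, because $m\le CN^2$.

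Finally, $\E^Q\varphi=\int(H-H_1)(z(x),q(Q))\,Q(\diff x)$. By (\ref{eq:decode}) and (\ref{eq:Hlip}), the integrand is $C\Lambda$-Lipschitz in $x$, and $\|q(P)-q(Q)\|_1\le8\,\dd_1(P,Q)$. Hence $|\E^P\varphi-\E^Q\varphi|\le C\Lambda\,\dd_1(P,Q)$. The left-hand side is the Kantorovich distance between the two laws of the random sign.

\emph{Step 6: stability of $\varphi$ for $\ell=1$}. Now $K$ is a universal constant, and we verify (\ref{eq:sufficient}). Let $i\ge2$. By (\ref{eq:decode}), the labels of $a$ and $b$ can be coupled so that they differ with probability at most $8\|a-b\|$. Changing one label changes $W$ by at most $Ch\le C\Lambda/N$. So the terms with $i\ge2$ contribute at most $C\Lambda\|a-b\|$ in total.

The first observation only determines the key. For every fixed key, the argument for (\ref{eq:dz}) gives $\E|\partial W/\partial z_j|\le C\rho\,\E|\alpha(U_j)|/a_0\le C\rho\,t_j/a_0$. We integrate along the segment from $z(a)$ to $z(b)$ and use the Cauchy-Schwarz inequality and (\ref{eq:gate}). This bounds the term with $i=1$ by $C\|z(a)-z(b)\|/\sqrt m\le C\Lambda\|a-b\|$. \qed

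\subsection{Proof of Theorem \ref{thm:eigen}}

(a) Let $\widetilde\Sigma_N:=\frac1N\sum_i\xi^i{\xi^i}^\trans$. By Lidskii's theorem \cite[Section III.4]{Bhatia}, the $\ell_1$-distance between the ordered eigenvalues of two symmetric matrices is at most the nuclear norm of their difference. The nuclear norm of $aa^\trans-bb^\trans$ is at most $(\|a\|+\|b\|)\|a-b\|\le2c_2(a,b)$. So the eigenvalues of $\widetilde\Sigma_N$ are sample-wise $2$-Lipschitz, and their risk is at most
\[
 \sqrt n\,\E\|\widetilde\Sigma_N-\Sigma\|\le\sqrt n\Big(\frac{(\operatorname{tr}\Sigma)^2+\operatorname{tr}\Sigma^2}N\Big)^{1/2}\le3n\sqrt{n/N}.
\]
For the precision matrix, we project each eigenvalue onto $[1/2,3/2]$ and take reciprocals. This multiplies both bounds by at most $4$.

(b) On $\mathscr G_n$ we have $\sigma_P\le Cn$. By Theorem \ref{thm:converse}(a) and Corollary \ref{cor:bag}, there are $M\le CLN$ and a sample-wise $L$-Lipschitz estimator $\widehat B_M$ with risk at most $n/8$ on $\mathscr G_n$. It suffices to show that $M\ge cn/L^2$, so we may assume that $M\le n$.

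Let $\Sigma_1$ be diagonal with $n/2$ entries $3/2$ and $n/2$ entries $1/2$, and let $O$ be a Haar distributed orthogonal matrix. Let $\bm X_0$ be an $M\times n$ matrix with i.i.d.\ rows from ${\rm N}_{\bm0,I}$, and let $\bm X_1$ have, given $O$, i.i.d.\ rows from ${\rm N}_{\bm0,O^\trans\Sigma_1O}$. The two parameters $\theta_0,\theta_1$ are non-random, and $\|\theta_0-\theta_1\|_1\ge n/2$.

Both laws are invariant under right multiplication by orthogonal matrices. By the polar decomposition, $\bm X_k$ thus has the law of $G_k^{1/2}V$, where $G_k:=\bm X_k\bm X_k^\trans$ and $V$ is independent and uniform on $\{V\in\R^{M\times n}:VV^\trans=I\}$. We couple the two samples by using the same $V$. Then
\[
 \|\bm X_0-\bm X_1\|=\|G_0^{1/2}-G_1^{1/2}\|\le n^{-1/2}\big(\|G_0-nI\|+\|G_1-nI\|\big),
\]
because $|\sqrt t-\sqrt n|\le|t-n|/\sqrt n$ for $t\ge0$. Since $\operatorname{tr}\Sigma_1=n$, we have $\E\|G_1-nI\|^2=M(M+1)\operatorname{tr}\Sigma_1^2\le CM^2n$, and likewise for $G_0$. So $\E\|\bm X_0-\bm X_1\|^2\le CM^2$. By the Cauchy-Schwarz inequality, the expected average $c_2$-cost between corresponding rows is at most $C\sqrt{nM}$. It follows that
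\[
 n/2\le\|\theta_0-\theta_1\|_1\le n/4+\E\|\widehat B_M(\bm X_0)-\widehat B_M(\bm X_1)\|_1\le n/4+CL\sqrt{nM},
\]
which gives $M\ge cn/L^2$. \qed

\subsection{Proof of Theorem \ref{thm:sharpe}}

Write $U:=\sum_{i,j}G_{i,j}$ and $S:=N\widehat T_N^\circ$, so that $S^2=|U|+\|G\|+R^2$.

\emph{Step 1: reduction of stability to a moment bound}. We verify (\ref{eq:average}). The projection is $1$-Lipschitz, so we may assume that $a$, $b$ and the support of $Q$ lie in the ball of radius $R$. Move the first observation from $a$ to $b$ with unit velocity $v$. Then $U$ changes at the rate $2\sum_{j\ge2}v^\trans\xi^j$, and $\|G\|$ at a rate of at most $(2\sum_{j\ge2}(v^\trans\xi^j)^2)^{1/2}$. The sum of squares is bounded by the largest eigenvalue of the full Gram matrix, hence by $\|G\|+R^2\le S^2$. So $S$ changes at a rate of at most $1+|\sum_{j\ge2}v^\trans\xi^j|/S$. By Fubini's theorem, it is enough to show that
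\begin{align}\label{eq:selfnorm}
 \E^Q\Big[\frac{|\sum_{j\ge2}v^\trans\xi^j|}S\Big]\le129
\end{align}
whenever the first observation is a fixed point $a$ of the ball. Let $k:=N-1$, let $\mu_Q$ be the mean of $Q$, and set $\Gamma:=\int xx^\trans Q(\diff x)$ and $\Theta^2:=R^2+k\|\Gamma\|$.

\emph{Step 2: a negative moment}. We claim that
\begin{align}\label{eq:negative}
 \E^Q[S^{-2}]\le132\,\Theta^{-2}.
\end{align}
If $k\|\Gamma\|\le R^2$, this follows from $S\ge R$. Otherwise $k\ge2$, because $\|\Gamma\|\le R^2$. Let $Z$ be the sum of $({\xi^i}^\trans\xi^j)^2$ over all ordered pairs of distinct indices $i,j\ge2$. Then $Z\le S^4$ and $\E Z=k(k-1)\|\Gamma\|^2\ge\Theta^4/8$. The kernel $(x^\trans y)^2$ lies in $[0,R^4]$, and its conditional mean $x^\trans\Gamma x$ lies in $[0,R^2\|\Gamma\|]$. Hoeffding's variance formula for U-statistics gives
\[
 \Var Z\le\big(2R^4+4kR^2\|\Gamma\|\big)\E Z\le4R^2\Theta^2\,\E Z.
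\]
So the event $\{Z\le\E Z/2\}$ has probability at most $128R^2/\Theta^2$. On this event we use $S^2\ge R^2$, and outside it $S^2\ge\Theta^2/4$. This proves (\ref{eq:negative}).

\emph{Step 3: proof of (\ref{eq:selfnorm})}. The centered sum $\sum_{j\ge2}v^\trans(\xi^j-\mu_Q)$ has second moment at most $k\|\Gamma\|\le\Theta^2$. By (\ref{eq:negative}), it contributes at most $\sqrt{132}<12$. It remains to bound $\tau\,\E[S^{-1}]$, where $\tau:=k\|\mu_Q\|$. If $\tau\le8\Theta$, this is at most $96$. Let $\tau>8\Theta$. Then $k\ge8$, because $\tau\le kR$, and
\[
 \E U=k(k-1)\|\mu_Q\|^2+2k\,a^\trans\mu_Q\ge\tfrac78\tau^2-2R\tau\ge\tau^2/2.
\]
Moreover,
\[
 U-\E U=2\sum_{j\ge2}\big(a+(k-1)\mu_Q\big)^\trans(\xi^j-\mu_Q)+\sum_{i\ne j,\ i,j\ge2}(\xi^i-\mu_Q)^\trans(\xi^j-\mu_Q).
\]
The two sums are uncorrelated, and the covariance matrix of $Q$ is dominated by $\Gamma$. Thus
\[
 \Var U\le4k\|\Gamma\|(R+\tau)^2+2k^2\|\Gamma\|^2\le6\Theta^2\tau^2,
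\]
and $\P(S<\tau/2)\le\P(U<\tau^2/4)\le96\,\Theta^2/\tau^2$. The Cauchy-Schwarz inequality and (\ref{eq:negative}) give $\tau\,\E[S^{-1}]\le2+\sqrt{96\cdot132}<115$. This proves (\ref{eq:selfnorm}), and stability follows from Theorem \ref{thm:criterion}.

\emph{Step 4: the risk in (a)}. Let $\|\mu\|\le\sqrt n$ and $\delta:=n^{1/4}/\sqrt N+\sqrt n/N$, so that $R/N\le2\delta$. Let $\zeta$ be standard normal in $\R^n$. By the Gaussian Poincar\'e inequality, $\Var\|\zeta\|\le1$, and the covariance matrix of a projected observation is dominated by $I$. Since $(x-t)_+\le x^2/(4t)$ for $t>0$, the mean $\tilde\mu$ of a projected observation satisfies
\[
 \|\tilde\mu-\mu\|\le\E\big(\|\zeta\|-\sqrt n-\sqrt N\big)_+\le\frac{\Var\|\zeta\|}{4\sqrt N}\le\delta.
\]
Put $\vartheta:=\|\tilde\mu\|\le R$. With all $N$ observations random, we have $\E U=N(N-1)\vartheta^2$, $\Var U\le4N^3\vartheta^2+2N^2n$ and $\E\|G\|\le N(\sqrt n+\vartheta^2)$. Hence
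\[
 \E\big|(\widehat T_N^\circ)^2-\vartheta^2\big|\le\frac{2\vartheta^2}N+\frac{2\vartheta}{\sqrt N}+\frac{3\sqrt n}N+\frac{R^2}{N^2}\le C\delta(\vartheta+\delta).
\]
For $t\ge0$ we have $|t-\vartheta|\le\delta+2|t^2-\vartheta^2|/(\vartheta+\delta)$. So $\E|\widehat T_N^\circ-\vartheta|\le C\delta$, and (a) follows.

\emph{Step 5: proof of (b)}. Let $r:=r(\widehat T_N)$ and $t>0$. Let $\bm\xi$ be a sample from ${\rm N}_{\bm0,I}$ with sample mean $\bar\xi$, and put $\tilde\xi^i:=\xi^i+(\sqrt{1+t}-1)\bar\xi$. The sample mean is independent of the residuals. So $\tilde{\bm\xi}$ is distributed as a sample from ${\rm N}_{\mu,I}$ with $\mu$ drawn from ${\rm N}_{\bm0,(t/N)I}$. By (\ref{eq:lip}), $\E|\widehat T_N(\tilde{\bm\xi})|\le r+\frac{Lt}2\sqrt{n/N}$. On the other hand,
\[
 \E|\widehat T_N(\tilde{\bm\xi})|\ge\E\big[\|\mu\|\mathbf 1_{\{\|\mu\|\le\sqrt n\}}\big]-r\ge\frac{\E\|\mu\|_1-\E\|\mu\|^2}{\sqrt n}-r\ge\sqrt{\frac nN}\Big(\sqrt{\frac{2t}\pi}-t\Big)-r.
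\]
Thus $2r\ge\sqrt{n/N}\,\big(\sqrt{2t/\pi}-(1+L/2)t\big)$. The maximum of the last factor over $t$ is $1/(\pi(2+L))$.

\emph{Step 6: proof of (c)}. In this model $\sigma_P\le\sqrt{2n}$. Part (b), Theorem \ref{thm:converse}(a) and Corollary \ref{cor:bag} give
\[
 r(\widehat T_N)\ge\frac1{2\pi(2+L)}\sqrt{\frac nM}-eL\sqrt{2n}\,\frac NM\quad\mbox{for all }M.
\]
Taking for $M$ a sufficiently large multiple of $N^2$, depending on $L$, yields $r(\widehat T_N)\ge c(L)\sqrt n/N$.

The other term is the classical bound for arbitrary estimators \cite{IS}. Draw $\mu$ uniformly from $\{-t,t\}^n$ with $t^2:=1/(N\sqrt n)$, so that $\|\mu\|=n^{1/4}/\sqrt N\le\sqrt n$. The $\chi^2$-divergence of the resulting law of the sample from ${\rm N}_{\bm0,I}^{\otimes N}$ is $\cosh(Nt^2)^n-1\le e^{1/2}-1<1$. The total variation distance is therefore at most $1/2$, and Le Cam's inequality gives $r(\widehat T_N)\ge n^{1/4}/(4\sqrt N)$. \qed

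\end{document}
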